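# Agnostically Learning Halfspaces under Mixtures of Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai, Klivans, Mansour and Servedio showed that halfspaces can be agnostically learned to error $\mathsf{opt}+\epsilon$ under any log-concave distribution on $\mathbb R^n$, in time $\mathrm{poly}(n)$ for each fixed $\epsilon$. We obtain the same error under an arbitrary unknown *mixture of $k$ log-concave distributions*, in time $\mathrm{poly}(n,k)$ for each fixed $\epsilon$. Nothing is assumed about the weights, means, covariances or separation of the components. For Gaussian components the dependence on the dimension is $n^{O(1/\epsilon^2)}$ for every $k$, although learning the mixture itself has statistical query complexity $n^{\Omega(k)}$.

Along the way we show that every log-concave distribution has a sum-of-squares certificate of anti-concentration whose degree does not depend on the dimension. This also gives a tester-learner with error $\mathsf{opt}+\epsilon$ that accepts all log-concave distributions and their mixtures.

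## 1 Introduction

A *halfspace* is a function $f(x)=\mathrm{sgn}(v\cdot x-\theta)$ on $\mathbb R^n$. Competing with the best halfspace on arbitrarily labeled data is believed to be intractable in general, so positive results restrict the distribution of the examples. The basic result of this kind is Theorem 1 of Kalai *et al.* [22]. It gives a polynomial-time algorithm, for each fixed accuracy, under the uniform distribution on the cube or the sphere and under any log-concave distribution.

A log-concave distribution describes a single population, with one scale in each direction. Data often come from many populations of very different shapes. Can one still compete with the best halfspace when there are so many populations that identifying them is infeasible?

### 1.1 Agnostic Learning.

The learner receives independent examples from a distribution $\mathcal D$ on $\mathbb R^n\times\{-1,1\}$ with marginal $\mathcal D_X$. Write $\mathsf{err}(h)=\Pr_{\mathcal D}[h(x)\ne y]$, and let $\mathsf{opt}$ be the infimum of $\mathsf{err}(f)$ over halfspaces. The goal is an efficiently evaluable hypothesis with error at most $\mathsf{opt}+\epsilon$.

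The $L_1$ polynomial regression algorithm of [22] takes time $n^{O(1/\epsilon^4)}$ on the sphere. Under a log-concave distribution it takes time $n^{d(\epsilon)}$, for an unspecified function $d$. Kane *et al.* [23] showed that $d(\epsilon)=2^{\mathrm{poly}(1/\epsilon)}$ suffices. For a single Gaussian the exponent is $O(1/\epsilon^2)$ [13], which is optimal for statistical query algorithms [14]. Recent work obtains error $(1+c)\mathsf{opt}+\epsilon$ by partitioning space, for a log-concave marginal [12] or a marginal that is smooth with respect to a Gaussian [10]. Both results compare the data with a single reference distribution.

Less is known for mixtures. Blais *et al.* [6] handle a constant number of product distributions. For Gaussian components one can first learn the mixture, which takes polynomial time for constant $k$ [1] but has statistical query complexity $n^{\Omega(k)}$ [15].

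The analysis of [22] already fails for $\frac12N(0,1)+\frac12N(0,\sigma^2)$. A polynomial of fixed degree that approximates $\mathrm{sgn}$ under the first component has bounded coefficients. As $\sigma\to0$, it is therefore nearly constant under the second.

### 1.2 Our Main Technique.

We start from two observations.

- The true components are not needed. It is enough to write the sample as *some* mixture of $\mathrm{poly}(k)$ distributions, under each of which halfspaces are close to low-degree polynomials.
- A semidefinite program can test a candidate distribution for this property. When the test fails, its solution gives a vector-valued function whose mean under the candidate is far from its mean under *every* true component.

The direction of this difference depends on the component and is unknown. However, a random direction correlates with it with constant probability, and reweighting in that direction then moves the candidate a constant amount closer to the component in relative entropy. The initial distance is $O(\log k)$, so the whole search succeeds with probability $1/\mathrm{poly}(k)$.

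The reweighting is related to filtering and multi-filtering in robust statistics [11, 16]. Certified moment bounds and anti-concentration were used together by Ivkov and Kothari [21] to recover components, in time $n^{\mathrm{poly}(k)}$.

### 1.3 Our Main Results.

**Theorem 1** *For every $\epsilon>0$ there is a constant $c(\epsilon)$ such that the following holds. Let $\mathcal D_X$ be an unknown mixture of at most $k$ distributions on $\mathbb R^n$. A hypothesis with error at most $\mathsf{opt}+\epsilon$ can be found with probability $1-\delta$:*

1. *in time $n^{O(1/\epsilon^2)}(2k)^{c(\epsilon)}\,\mathrm{polylog}(1/\delta)$, if each component is a Gaussian or an affine image of the uniform distribution on a sphere $S^{r-1}$ with $r\ge3$;*
2. *in time $(2nk)^{c(\epsilon)}\,\mathrm{polylog}(1/\delta)$, if each component is log-concave.*

This extends Parts 1(b) and 2 of the theorem of [22] from one distribution to polynomially many. To our knowledge, Part 2 was not known even for $k=2$, and no bound with exponent independent of $k$ was known for Gaussians. The exponent of $n$ in Part 1 matches the lower bound of [14] for $k=1$. We do not treat the cube. As in [22], the exponent in Part 2 is not explicit, so for $k=1$ we do not improve the running time of [23].

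Part 2 rests on the following result. Its proof uses the recent resolution of the Kannan–Lovász–Simonovits (KLS) conjecture (Fact 2), which Part 1 does not need.

**Theorem 2** *For every $\epsilon\in(0,1)$ and integer $s\ge1$ there are a power of two $D\ge4$ and polynomials $q(z)$ and $\Psi(z)=\sum_i\psi_iz^{2i}$ of degree at most $D$, with $|\mathrm{sgn}-q|^s\le\Psi$ on $\mathbb R$, that have the following property. For every log-concave $x$ in every dimension, writing $z=v\cdot x-\theta$, the form*
$$\epsilon\,(\mathbf Ez^2)^{D/2}-\sum_i\psi_i\,\mathbf E[z^{2i}]\,(\mathbf Ez^2)^{D/2-i}$$
*is a sum of squares of polynomials in $(v,\theta)$.*

Since $\Psi\ge0$ and $\Psi(0)\ge1$, this certifies anti-concentration. Such certificates were introduced in [24, 29] for rotationally invariant distributions. Bakshi *et al.* [2] gave certificates of quasi-polynomial size for a wider family, including $\ell_p$ balls.

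### 1.4 Extensions and Other Applications.

**Theorem 3** *Part 2 of Theorem 1 extends as follows, with running times of the same form.*

1. *It holds for the class of all Boolean functions of $s$ halfspaces, with exponent $c(\epsilon,s)$.*
2. *If $\mathcal D_X$ also has an arbitrary component of weight at most a known $\eta\le1/2$, the error is at most $\mathsf{opt}+\eta/2+\epsilon$.*
3. *There is a test on unlabeled examples that accepts every mixture of $k$ log-concave distributions with probability $1-\delta$. For every $\mathcal D$ whatsoever, the probability that the test accepts and the learner has error above $\mathsf{opt}+\epsilon$ is at most $\delta$.*

Part 3 is a tester-learner in the sense of [30], and appears to be new even for $k=1$. Earlier testers either target one known marginal [30, 19, 12] or accept a whole family but guarantee only $O(\mathsf{opt})+\epsilon$ [20].

## 2 Preliminaries

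We prepend a coordinate equal to 1 to every example. A halfspace is then $\mathrm{sgn}(w\cdot x)$ with $w\in\mathbb R^{n+1}$ and $\mathrm{sgn}(0)=1$. A log-concave distribution may be supported on an affine subspace. Running times count operations on real numbers (see Appendix A).

### 2.1 Sums of squares.

For polynomials in $w$, write $P\preceq P'$ if $P'-P$ is a sum of squares. The sums of squares of a given degree form a closed convex cone, so such inequalities can be averaged. For a distribution $\nu$, its *moment forms* are
$$\nu_j(w)=\mathbf E_{x\sim\nu}(w\cdot x)^j .$$

**Fact 1**

(a) *If $B$ is a nonnegative quadratic form on a finite-dimensional space and $f_w$ depends polynomially on $w$, then $B(f_w)\succeq0$.*

(b) *$\nu_{2i}\nu_{2j}\preceq\nu_{2i+2j}$ and $\nu_j^2\preceq\nu_2\nu_{2j-2}$.*

(c) *A form of degree $2j$ whose coefficients have $\ell_1$ norm at most 1 is $\preceq\|w\|^{2j}$.*

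**Proof:** For (a), diagonalize $B$. For (b), let $a,b$ be independent copies of $w\cdot x$, and average $(a^{2i}-b^{2i})(a^{2j}-b^{2j})$ and $(ab^{j-1}-ba^{j-1})^2$. These are nonnegative binary forms, hence sums of squares. For (c), monomials $P,P'$ of degree $j$ satisfy $\pm PP'\preceq(P^2+P'^2)/2\preceq\|w\|^{2j}$. ■

A *pseudo-expectation* of degree $2j$ is a linear functional $\tilde{\mathbf E}$ on polynomials in $w$ of degree at most $2j$ that is nonnegative on squares and has $\tilde{\mathbf E}1=1$. It is *$\nu$-normalized* if it vanishes on multiples of $\nu_2-1$. The inner product $\tilde{\mathbf E}[PP']$ makes the polynomials of degree at most $j$, modulo those of norm zero, into a Euclidean space $H$.

### 2.2 Log-concave distributions and moments.

The first fact is the KLS conjecture. It was proved in 2026 by Bizeul, Klartag and Lehec and by Song and Zhang; see also [3].

**Fact 2 ([5], Theorem 1.1)** *There is an absolute constant $C_0$ such that every log-concave distribution with covariance $\Sigma$ satisfies $\mathrm{Var}(f)\le C_0\,\mathbf E[\nabla f^T\Sigma\nabla f]$ for all smooth $f$.*

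For Gaussians and spheres this inequality is classical.

**Fact 3 ([7])** *Under a log-concave distribution, every polynomial $f$ of degree $j$ has $\|f\|_4\le C(j)\|f\|_1$. If $j=1$ and $\|f\|_2=1$, then $\Pr[|f|\le t]=O(t)$. The first statement also holds on spheres [4].*

**Fact 4 ([28]; see [31, Ch. 14] and [9])** *Let $L$ be a linear functional on polynomials in finitely many variables that is nonnegative on squares and has $L(1)=1$. Suppose that for some $C$, every variable $u$ has $L(u^{2j})\le(Cj)^{2j}$ for all $j\ge1$. Then $L$ is the expectation under a unique probability measure, and polynomials are dense in $L^4$ of that measure.*

## 3 Regression on a decomposed sample

Throughout this section, fix $\epsilon\in(0,1/8)$, a number $\kappa\ge1$, a power of two $D\ge4$, and a polynomial $\Psi(z)=\sum_{i\le D/2}\psi_iz^{2i}$. *Constants* may depend on these data and on nothing else. Put
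$$\Psi_\nu=\sum_i\psi_i\,\nu_{2i}\,\nu_2^{D/2-i}.$$
Call a distribution $\nu$ *regular* if:

- **(R1)** $\Pr_\nu[Q\ge\frac12\mathbf E_\nu Q]\ge1/\kappa$ for every sum of squares $Q(x)$ of degree at most $2D$;
- **(R2)** $\nu_{2j}\preceq\kappa\,\nu_j^2$ for every even $j\le D$;
- **(R3)** $\Psi_\nu\preceq2\epsilon\,\nu_2^{D/2}$.

Call a distribution $p$ *good* if $\mathbf E_p\Psi(w\cdot x)\le4\epsilon$ for every $w$ with $p_2(w)=1$.

Let $S$ be a list of $m$ points, with repeated points treated as distinct, and let $\mathcal U$ be uniform on $S$. An *$\alpha$-group* is a set of at least $\alpha m$ of these points whose uniform distribution is regular.

**Theorem 4** *There are a constant $A$ and a randomized algorithm* `Cover` *with the following properties. Given $S$, $\alpha\in(0,1/2]$ and $\eta\in[0,1)$, it runs in time $\mathrm{poly}(m,(n+1)^D,\alpha^{-A})$. It either fails or returns $T=O(\alpha^{-2A})$ good distributions $p^{(i)}$ on $S$ and numbers $c_i\ge0$ with*
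$$\sum_ic_i\le1,\qquad\Big\|\,\mathcal U-\sum_ic_ip^{(i)}\Big\|_1\le\eta+5\epsilon .$$
*If disjoint $\alpha$-groups cover all but at most $\eta m$ points, it fails with probability at most $\epsilon/2$.*

### 3.1 Finding one good distribution.

The main subroutine receives a cost function $g:S\to[0,1]$ and a target $\tau$. It maintains weights $\omega:S\to[0,1]$, whose average we denote by $W$. It uses a small constant $\gamma$ and a large constant $A$, chosen in that order in Lemma 6. Set
$$\beta=\gamma^3/160,\qquad W_0=\alpha^A/2,\qquad M_2=1,\qquad M_{2j}=64\kappa M_j^2\quad(j=2,4,8,\dots,D),$$
and $M'=D(1+2M_{2D})$. For even $j$, let $L_j(p)$ be the maximum of $\tilde{\mathbf E}p_j$ over $p$-normalized pseudo-expectations of degree $j$. Note that $L_2(p)=1$.

> **The algorithm** `Find`$(g,\tau)$. Start with $\omega\equiv1$.
>
> 1. If $W<W_0$, fail. Otherwise set every weight below $(W_0/2)^m$ to zero, and let $p$ be the distribution proportional to $\omega$.
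> 2. For $j=2,4,8,\dots,D$ in turn, either verify that $L_{2j}(p)\le2M_{2j}$, or find a $p$-normalized $\tilde{\mathbf E}$ of degree $2j$ with $\tilde{\mathbf E}p_{2j}\ge M_{2j}$. As soon as one is found, take a *moment step* and go to 1.
> 3. Either verify that $p$ is good, or find a $p$-normalized $\tilde{\mathbf E}$ of degree $2D$ with $\tilde{\mathbf E}\,\mathbf E_p\Psi(w\cdot x)\ge3\epsilon$. In the second case take a *$\Psi$-step* and go to 1.
> 4. If $\mathbf E_pg>\tau+\epsilon$, perform `Tilt`$(g)$ and go to 1. Otherwise output $p$.

Lines 2 and 3 approximately solve semidefinite programs. In line 3 we use that evaluation at any $w$ with $p_2(w)=1$ is a $p$-normalized pseudo-expectation. The three updates are as follows.

**Tilt.** For a function $v$ with values in a Euclidean space, `Tilt`$(v)$ draws a standard Gaussian vector $\xi$. It lets $u(x)$ be $\gamma^2\langle\xi,v(x)\rangle/40$ clipped to $[-1,1]$, and multiplies $\omega(x)$ by $\frac12e^{\beta(u(x)-1)}$.

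**Moment step.** Let $v(x)=(w\cdot x)^j/(\tilde{\mathbf E}p_{2j})^{1/2}$, viewed as a vector in $H$. Let $Q(x)=\|v(x)\|^2$, so that $\mathbf E_pQ=1$. Put $\theta=1/(2\max Q)\le1/2$, where the maximum is over the support of $p$. Do one of the following.

- With probability $1-\theta$, multiply $\omega$ by $1-\theta Q$.
- With probability $\theta/2$, perform `Tilt`$(v)$.
- With probability $2^{-i}\theta/2$, for $i=1,2,\dots$, multiply $\omega$ by $\frac12$ on $\{Q\ge e^i\}$ and by $\frac12e^{-i}$ elsewhere.

**$\Psi$-step.** Let $v(x)=((w\cdot x)^2,(w\cdot x)^4,\dots,(w\cdot x)^D)\in H^{D/2}$ and $Q=\|v\|^2$. Perform `Tilt`$(v)$ or `Tilt`$(\mathbf 1[Q\ge2\kappa M'])$, each with probability $1/2$.

In both steps $Q$ is a sum of squares in $x$ of degree at most $2D$, so (R1) applies to it.

For the analysis, fix an $\alpha$-group whose uniform distribution $\nu$ has $\mathbf E_\nu g\le\tau$. As long as its points have positive weight, define
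$$\Phi=W^{1-A}\exp(A\,\mathbf E_\nu\ln\omega).$$
Multiplying $\omega$ by a positive function $f$ changes $\Phi$ to $\Phi'$, where
$$\Phi'/\Phi=\mathbf E_pf\cdot\exp\big(A(\mathbf E_\nu\ln f-\ln\mathbf E_pf)\big).\tag{1}$$

**Lemma 5** *Let $\gamma\le1$. If $\|\mathbf E_\nu v-\mathbf E_pv\|\ge\gamma$ and $\mathbf E_\nu\|v\|^2+\mathbf E_p\|v\|^2\le1/\gamma$, then* `Tilt`$(v)$ *has $\mathbf E[\Phi'/\Phi]\ge e^{A\beta^2/2}/20$.*

**Proof:** With probability at least $0.3$ we have $\langle\xi,\mathbf E_\nu v-\mathbf E_pv\rangle\ge\gamma/2$. Clipping a number $a$ at $\pm40/\gamma^2$ changes it by at most $a^2\gamma^2/40$. So the mean clipping errors of $\langle\xi,v\rangle$ under $\nu$ and $p$ have expected sum at most $\gamma/40$. Their sum exceeds $\gamma/4$ with probability at most $0.1$.

Hence, with probability at least $1/5$,
$$\mathbf E_\nu u-\mathbf E_pu\ge(\gamma/4)(\gamma^2/40)=\beta .$$
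Hoeffding's lemma gives $\ln\mathbf E_pe^{\beta u}\le\beta\mathbf E_pu+\beta^2/2$. The multiplier is at least $1/4$ everywhere, so on this event (1) is at least $e^{A\beta^2/2}/4$. ■

**Lemma 6** *If $\gamma$ is small enough and $A$ is then large enough, every update has $\mathbf E[\Phi'/\Phi]\ge1$.*

**Proof:** In line 4 we have $\mathbf E_pg-\mathbf E_\nu g>\epsilon$, so Lemma 5 applies. For the other two steps put $\lambda=\mathbf E_\nu Q$.

*The moment step.* We use $\ln(1-a)\ge-2a$ on $[0,1/2]$. By (1), the first branch contributes at least
$$(1-\theta)^{2-A}e^{-2A\theta\lambda}\ge1+\theta(A-2-2A\lambda)$$
to $\mathbf E[\Phi'/\Phi]$. This is at least 1 if $\lambda\le1/4$ and $A\ge4$. For $\lambda>1/4$, it suffices to find another branch that contributes $2A\lambda\theta$. Let $\Lambda=2e^{2\kappa+1}$.

Suppose $1/4<\lambda\le\Lambda$. By (R2),
$$\|\mathbf E_\nu v\|^2=\frac{\tilde{\mathbf E}\nu_j^2}{\tilde{\mathbf E}p_{2j}}\ge\frac\lambda\kappa\ge\frac1{4\kappa}.$$
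The form $p_j$ is a sum of squares, and $\tilde{\mathbf E}p_j\ge1$ by Fact 1(b). So $P\mapsto\tilde{\mathbf E}[p_jP]/\tilde{\mathbf E}p_j$ is a $p$-normalized pseudo-expectation of degree $j$. It follows that $\tilde{\mathbf E}p_j^2\le L_j(p)\,\tilde{\mathbf E}p_j\le L_j(p)^2$. We already know that $L_j(p)\le2M_j$, so
$$\|\mathbf E_pv\|^2\le\frac{4M_j^2}{M_{2j}}=\frac1{16\kappa}.$$
The two means are thus at least $1/(4\sqrt\kappa)$ apart, and the second moments sum to at most $\Lambda+1$. For small $\gamma$, Lemma 5 shows that the second branch contributes at least $\theta e^{A\beta^2/2}/40$. For large $A$ this exceeds $2A\Lambda\theta$.

Suppose $\lambda>\Lambda$, and take $i=\lfloor\ln(\lambda/2)\rfloor\ge2\kappa$. The event $Q\ge e^i$ has probability at least $1/\kappa$ under $\nu$, by (R1), and at most $e^{-i}$ under $p$. For the corresponding multiplier $f$,
$$\mathbf E_\nu\ln f-\ln\mathbf E_pf\ge i/\kappa-\ln2\ge i/(2\kappa).$$
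This branch therefore contributes at least $\frac\theta4(2e)^{-i}e^{Ai/(2\kappa)}$. Since $\lambda\le2e^{i+1}$, this exceeds $2A\lambda\theta$ for large $A$, uniformly in $i\ge1$.

*The $\Psi$-step.* It suffices to show that Lemma 5 applies to one of the two tilts. Since $z^{4i}\preceq1+z^{2D}$ for $i\le D/2$ and $L_{2D}(p)\le2M_{2D}$, we have $\mathbf E_pQ\le M'$.

If $\lambda\ge4\kappa M'$, the event $Q\ge2\kappa M'$ has probability at least $1/\kappa$ under $\nu$ and at most $1/(2\kappa)$ under $p$. So Lemma 5 applies to the second tilt.

If $\lambda<4\kappa M'$, the second moments of $v$ are bounded by a constant. We claim that $\|\mathbf E_\nu v-\mathbf E_pv\|\ge\gamma$. Otherwise $\|\nu_{2i}-p_{2i}\|_H\le\gamma$ for all $i\le D/2$, and in particular $\|\nu_2-1\|_H\le\gamma$. For $a+i<D/2$, Fact 1(b) gives
$$\|\nu_2^a\nu_{2i}\|_H^2\le\tilde{\mathbf E}\nu_{4(a+i)}\le1+\lambda .$$
By Cauchy–Schwarz, $\tilde{\mathbf E}[(\nu_2-1)\nu_2^a\nu_{2i}]=O(\gamma)$. Summing over $a$ gives
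$$\tilde{\mathbf E}\big[\nu_{2i}\nu_2^{D/2-i}\big]=\tilde{\mathbf E}p_{2i}+O(\gamma)\qquad(0\le i\le D/2).$$
Applying $\tilde{\mathbf E}$ to (R3) now yields $\tilde{\mathbf E}\,\mathbf E_p\Psi(w\cdot x)\le2\epsilon+O(\gamma)$. For small $\gamma$ this contradicts line 3. ■

**Lemma 7** `Find` *stops after $O(m^2\log(2/W_0))$ updates. Any output $p$ is good and satisfies $\mathbf E_pg\le\tau+\epsilon$ and $p\le B/m$ pointwise, where $B=4\alpha^{-A}$. If some $\alpha$-group has mean cost at most $\tau$, there is an output with probability at least $\alpha^A/2$.*

**Proof:** No weight ever increases, and every update at least halves some positive weight. Together with line 1, this bounds the number of updates. After line 1 we have $W\ge W_0/2$, which gives the bound on $p$.

Initially $\Phi=1$. Since $\exp(\mathbf E_\nu\ln\omega)\le\mathbf E_\nu\omega\le W/\alpha$, we always have $\Phi\le W\alpha^{-A}$. Stop the analysis at the first of three events:

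- The algorithm outputs. Then $\Phi\le\alpha^{-A}$.
- The algorithm fails. Then $\Phi\le W_0\alpha^{-A}=1/2$.
- Line 1 is about to erase a point of the group. Then $W\ge W_0$ and $\exp(\mathbf E_\nu\ln\omega)\le W_0/2$, so $\Phi\le1/2$.

Erasing points outside the group only increases $\Phi$. By Lemma 6 the stopped process is a submartingale. Hence $1\le\alpha^{-A}\Pr[\text{output}]+1/2$. ■

### 3.2 Covering the sample.

**Proof of Theorem 4:** We use the Frank–Wolfe method [18]. Let $\phi$ be the convex function with $\phi(0)=0$ whose derivative at $a$ is $a/\epsilon$ clipped to $[0,1]$. For $\rho:S\to\mathbb R$ put $J(\rho)=\mathbf E_{\mathcal U}\phi(\rho-1)$. Let $\sigma=\epsilon^2/B^2$ and $T=\lceil\ln(1/\epsilon)/\sigma\rceil$.

`Cover` starts with $\rho=0$ and runs for $T$ rounds. In each round it sets
$$g=\phi'(\rho-1),\qquad\tau=\mathbf E_{\mathcal U}g/(1-\eta).$$
It calls `Find`$(g,\tau)$ up to $\lceil2\alpha^{-A}\ln(2T/\epsilon)\rceil$ times, and fails if all the calls fail. On receiving $p$, it replaces $\rho$ by
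$$\rho'=(1-\sigma)\rho+\sigma(1-\eta)\,mp .$$
If disjoint $\alpha$-groups cover at least $(1-\eta)m$ points, one of them has mean cost at most $\tau$. Lemma 7 then gives the claimed failure probability.

Now consider any run that does not fail. We have $(1-\eta)\mathbf E_pg\le\mathbf E_{\mathcal U}g+\epsilon$, and convexity gives $\mathbf E_{\mathcal U}[g\cdot(1-\rho)]\le-J(\rho)$. The function $\phi'$ is $1/\epsilon$-Lipschitz, and both $\rho$ and $mp$ take values in $[0,B]$. Therefore
$$J(\rho')\le J(\rho)+\sigma\,\mathbf E_{\mathcal U}\big[g\cdot((1-\eta)mp-\rho)\big]+\frac{\sigma^2B^2}{2\epsilon}\le(1-\sigma)J(\rho)+\tfrac32\sigma\epsilon .$$
So $J\le3\epsilon/2$ throughout. Since $a_+\le\phi(a)+\epsilon/2$, we get $\mathbf E_{\mathcal U}(\rho-1)_+\le2\epsilon$. At the end $\mathbf E_{\mathcal U}\rho\ge(1-\eta)(1-\epsilon)$, and thus
$$\mathbf E_{\mathcal U}|\rho-1|=2\,\mathbf E_{\mathcal U}(\rho-1)_++1-\mathbf E_{\mathcal U}\rho\le\eta+5\epsilon .$$
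The final $\rho/m$ has the form $\sum_ic_ip^{(i)}$ with $\sum_ic_i\le1$. ■

### 3.3 The learner and proof of correctness.

The number $T$ does not depend on $m$. This is what allows regression on the decomposed sample to generalize.

**Lemma 8** *Suppose $|\mathrm{sgn}-q|\le\Psi$ for some $q$ of degree at most $D$. Let $m$ be a sufficiently large polynomial in $T(n+1)^D/\epsilon$. Let $\mathcal D$ be arbitrary, and let $\pi$ be the probability that* `Cover` *fails on $m$ draws from $\mathcal D_X$. Then a hypothesis with error at most $\mathsf{opt}+\eta/2+\pi+10\epsilon$ can be found with probability $1-\delta$, in time $\mathrm{poly}(m,\log\frac1\delta)$.*

**Proof:** Given an output of `Cover`, let $\mathcal F$ be the space of functions on $S$ spanned by the products of the $p^{(i)}$ with monomials of degree at most $D$. Its dimension is at most $N=T(n+1)^D$.

Let $f=\mathrm{sgn}(w\cdot x)$ have error at most $\mathsf{opt}+\epsilon$. Put $q_i(x)=q\big(w\cdot x/p^{(i)}_2(w)^{1/2}\big)$, or $q_i=1$ if $p^{(i)}_2(w)=0$. Since $p^{(i)}$ is good, $\mathbf E_{p^{(i)}}|f-q_i|\le4\epsilon$. The function $F^*=\sum_ic_i\,mp^{(i)}q_i$ lies in $\mathcal F$ and satisfies
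$$\mathbf E_{\mathcal U}|f-F^*|\le(\eta+5\epsilon)+4\epsilon.\tag{2}$$

Take $m$ even. Our hypothesis $h$ stores $m/2$ labeled examples, $m/2-1$ unlabeled examples, a random permutation, and the random choices of `Cover`. On input $x$ it does the following.

1. It adds $x$ to the stored points, permutes the $m$ points, and runs `Cover`. If that fails, it outputs 1.
2. It finds $F\in\mathcal F$ that minimizes, to within $\epsilon$, the mean of $|F-y|$ on the labeled half.
3. It outputs $\mathrm{sgn}(F(x)-t)$, where $t\in[-1,1]$ minimizes the error on the labeled half.

To compute $\mathbf E\,\mathsf{err}(h)$, we may equivalently draw $m$ labeled examples and run `Cover` first. We then choose a random half $I$ as the labeled half, and a random point outside $I$ as the test point.

As in [22], a uniformly random threshold separates $F$ from $y$ with probability at most $|F-y|/2$. So the error on $I$ is at most
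$$\Pr_I[f\ne y]+\tfrac12\mathbf E_I|f-F^*|+\epsilon/2 .$$
The space $\mathcal F$ does not depend on $I$, and its threshold functions have VC dimension at most $N+1$. By Sauer's lemma and Hoeffding's inequality for sampling without replacement, the largest difference between their errors on the two halves has expectation $O(\sqrt{N\log m/m})\le\epsilon$. With (2), this gives
$$\mathbf E\,\mathsf{err}(h)\le\mathsf{opt}+\eta/2+\pi+7\epsilon .$$
By Markov's inequality, $\mathsf{err}(h)$ is at most this bound plus $\epsilon$ with probability at least $\epsilon/2$. Draw $O(\log(1/\delta)/\epsilon)$ independent hypotheses, estimate their errors to within $\epsilon$, and keep the best. ■

## 4 Agnostic learning under Gaussian and log-concave mixtures

It remains to show that a large sample from a component is regular. We begin with a moment bound due to Kothari, Steinhardt and Steurer [26], and include its short proof.

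**Lemma 9** *If $\nu$ is log-concave or uniform on a sphere $S^{r-1}$ with $r\ge3$, then $\nu_{2j}\preceq(C_1j)^{2j}\nu_2^j$ for all $j\ge1$, where $C_1$ is an absolute constant.*

**Proof:** Apply Fact 1(a) to the inequality of Fact 2, with $f_w=(w\cdot x)^j$. Together with Fact 1(b), this gives
$$\nu_{2j}\preceq\nu_j^2+C_0j^2(\nu_2-\nu_1^2)\,\nu_{2j-2}\preceq(1+C_0j^2)\,\nu_2\,\nu_{2j-2}.$$
Now use induction on $j$. ■

Inequalities between moment forms are preserved by affine maps of $x$, which amount to linear substitutions in $w$. We may therefore assume that $x=(1,X)$ with $X$ isotropic, so that $\nu_2=\|w\|^2$.

### 4.1 Gaussians and spheres.

**Lemma 10** *For the components in Part 1 of Theorem 1, the conclusion of Theorem 2 holds with $s=1$ and $D=O(1/\epsilon^2)$.*

**Proof:** We take Taylor polynomials of band-limited functions, as in [13]. Let $g_1(z)$ be $\int_0^z(\sin u/u)^4du$, scaled to have limits $\pm1$. Let
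$$g_2(z)=C\sum_{c\in\{0,\pm\pi/2\}}\frac{\sin^2(z-c)}{(z-c)^2}.$$
Then $g_2$ is even, $g_2=\Theta(1/(1+z^2))$, and $|\mathrm{sgn}-g_1|\le g_2$ if $C$ is large. Both $g_1'$ and $g_2$ are Fourier transforms of integrable functions supported in $[-4,4]$. So the $j$th derivatives of $g_1$ and $g_2$ are bounded by $C'4^j$.

For $b>0$ put $R(z)=C'(4z/b)^D/D!$. Let $q$ be the Taylor polynomial of degree $D-1$ of $g_1(z/b)$ at zero. Let $\Psi$ be that of $g_2(z/b)$, plus $2R$. Then
$$|\mathrm{sgn}-q|\le\Psi\le g_2(z/b)+3R .$$

Write $w=(a,w')$. Then $w\cdot x$ is distributed as $Z=a+\|w'\|U$, where $U$ is a coordinate of $X$. The variable $U$ is symmetric and log-concave, and $\|U\|_D\le\sqrt D$. When $\|w\|=1$, Fact 3 gives $\mathbf Eg_2(Z/b)=O(b)$, and
$$\mathbf ER(Z)\le C'\big(8e/(b\sqrt D)\big)^D .$$
So $\mathbf E\Psi(Z)\le\epsilon$ for suitable $b=\Theta(\epsilon)$ and $D=O(1/\epsilon^2)$.

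Consequently $\epsilon\nu_2^{D/2}-\Psi_\nu=P(a^2,\|w'\|^2)$, where $P(u_1,u_2)$ is a binary form of even degree that is nonnegative for $u_1,u_2\ge0$. By the description of polynomials that are nonnegative on a half-line, $P=P_0+u_1u_2P_1$ with $P_0,P_1$ sums of squares. Substituting $a^2$ and $\|w'\|^2$ gives a sum of squares in $w$. ■

### 4.2 Log-concave distributions.

Call a law on $\mathbb R$ a *limit law* if its moments are $\lim_{r\to\infty}\tilde{\mathbf E}^{(r)}\nu^{(r)}_j$. Here the $\nu^{(r)}$ are isotropic log-concave distributions of any dimensions, and the $\tilde{\mathbf E}^{(r)}$ are $\nu^{(r)}$-normalized pseudo-expectations whose degrees tend to infinity.

**Lemma 11** *Every such sequence has a subsequence that defines a limit law. No limit law has an atom at zero.*

The idea is to observe $X$ through decreasing Gaussian noise. At every finite time, $w\cdot x$ has a constant conditional probability of being nonzero. Eventually the observations determine $w\cdot x$, so it must be nonzero.

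**Proof:** *The process.* Consider one pair $(\nu,\tilde{\mathbf E})$. Let $Y_t=tX+B_t$, where $B$ is an independent Brownian motion, and let the subscript $t$ denote conditioning on $(Y_u)_{u\le t}$. This is Eldan's stochastic localization [17]. We use the following standard properties (see [25]).

- The conditional law of $X$ is proportional to $e^{Y_t\cdot X-t\|X\|^2/2}d\nu$. It is log-concave, and its covariance is at most $I/t$.
- For a polynomial $f$, the process $\mathbf E_tf$ is a continuous martingale with quadratic variation $\|\mathrm{Cov}_t(f,X)\|^2dt$.
- The vector $\mathrm{Cov}_t(f,X)$ is the gradient of $\mathbf E_tf$ as a function of $Y_t$.

Define random polynomials in $w$ by
$$z=w\cdot x,\qquad a_t=\mathbf E_tz,\qquad v_t=\mathrm{Var}_tz,\qquad S_t=a_t^2+v_t=\mathbf E_tz^2 .$$
Their coefficients have moments of all orders. Write $\mathbb E$ for the result of applying $\tilde{\mathbf E}$ and then averaging over $X$ and $B$. This functional is nonnegative on squares, so it satisfies Cauchy–Schwarz.

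*Five estimates.* Let $R$ be any polynomial in finitely many of the $a_u,v_u$ with $0<u\le t$. We claim that, whenever the degree of $\tilde{\mathbf E}$ is large enough,
$$\mathbb E[R^2z^2]=\mathbb E[R^2S_t],\tag{3}$$
$$\mathbb E[R^2z^4]\le C\,\mathbb E[R^2S_t^2],\tag{4}$$
$$\mathbb E(z-a_t)^2\le1/t,\tag{5}$$
$$\mathbb E(S_t-1)^2\le Ct\qquad(t\le1),\tag{6}$$
$$\mathbb E[R^2(S_{t+h}-S_t)^4]\le C(h/t)^2\,\mathbb E[R^2S_t^4]\qquad(0<h\le t).\tag{7}$$
Here and below, $C$ denotes an absolute constant.

Equation (3) follows by conditioning at time $t$. So does (4), using Lemma 9 for the conditional law. Inequality (5) follows from $v_t\preceq\|w\|^2/t$.

For (6), fix a polynomial $f$ and let $V(t)=\mathrm{Var}(\mathbf E_tf)$. Poincaré constants are subadditive under convolution, so by Fact 2 that of $Y_t$ is at most $t+C_0t^2$. Hence
$$V'(t)=\mathbf E\|\mathrm{Cov}_t(f,X)\|^2\ge\frac{V(t)}{t+C_0t^2},$$
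which says that $V(t)(1+C_0t)/t$ is nondecreasing. (The same computation is used in [8].) Thus $V(t)\le(1+C_0)\,t\,\mathbf Ef^2$ for $t\le1$. This is an inequality between quadratic forms in $f$. Fact 1(a) with $f=z^2$ and Lemma 9 give $\mathbf E(S_t-\|w\|^2)^2\preceq Ct\|w\|^4$, which proves (6).

For (7), let $u\in[t,t+h]$ and $\zeta_u=\mathrm{Cov}_u(z^2,X)$. Every polynomial $f$ has $\|\mathrm{Cov}_u(f,X)\|^2\le\mathbf E_uf^2/t$. Fact 1(a) and Lemma 9 therefore give
$$\|\zeta_u\|^2\preceq(C/t)\,S_u^2 .$$
Put $G_1(u)=\mathbb E[R^2S_u^4]$ and $G_2(u)=\mathbb E[R^2(S_u-S_t)^4]$. Itô's formula, taken in expectation for each fixed $w$, gives identities between polynomials in $w$. Applying $\tilde{\mathbf E}$ to them, we obtain
$$G_1'=6\,\mathbb E\big[R^2S_u^2\|\zeta_u\|^2\big]\le\frac Ct\,G_1,\qquad G_2'=6\,\mathbb E\big[R^2(S_u-S_t)^2\|\zeta_u\|^2\big]\le\frac Ct\sqrt{G_1G_2}.$$
The first inequality gives $\max G_1\le e^CG_1(t)$ on $[t,t+h]$. Since $G_2(t)=0$, the second gives $\max G_2\le(Ch/t)^2\max G_1$. This proves (7).

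*Passing to the limit.* By Fact 1(b), $a_t^{2j}\preceq S_t^j\preceq\mathbf E_tz^{2j}$. So Lemma 9 bounds both $\mathbb Ez^{2j}$ and $\mathbb Ea_t^{2j}$ by $(C_1j)^{2j}$. Also $\mathbb Ev_t^{2j}\le t^{-2j}$. By repeated use of Cauchy–Schwarz, every mixed moment is eventually bounded along the given sequence.

Pass to a subsequence along which all mixed moments of $z$ and the $a_t,v_t$, for rational $t>0$, converge. By Fact 4 and Kolmogorov's extension theorem, the limits are the moments of real random variables. We denote these by the same letters. This proves the first assertion. By the uniqueness in Fact 4, every limit law arises as the law of such a $z$.

Let $\mathcal G_t$ be the $\sigma$-field generated by the limiting $a_u,v_u$ with $u\le t$. Estimates (3)–(7) hold in the limit at rational times. By Fact 4, $R$ can approximate in $L^4$ the indicator of any event that depends on finitely many of these variables. Hence, almost surely,
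$$\mathbf E[z^2\mid\mathcal G_t]=S_t,\qquad\mathbf E[z^4\mid\mathcal G_t]\le CS_t^2,\qquad\mathbf E[(S_{t+h}-S_t)^4\mid\mathcal G_t]\le C(h/t)^2S_t^4.\tag{8}$$

*There is no atom.* The last part of (8) gives
$$\Pr[S_t>0,\ S_{t+h}=0]\le C(h/t)^2 .$$
Sum this over a partition of $[t_0,t]$ into equal intervals, and let their length tend to zero. We obtain $\Pr[S_t=0]\le\Pr[S_{t_0}=0]$, which is at most $Ct_0$ by (6). Letting $t_0\to0$ shows that $S_t>0$ almost surely.

The first two parts of (8) and Cauchy–Schwarz now give $\Pr[z\ne0\mid\mathcal G_t]\ge1/C$. By (5), $z$ is measurable with respect to $\bigvee_t\mathcal G_t$, up to null sets. By Lévy's zero-one law, these conditional probabilities converge to $\mathbf 1[z\ne0]$ as $t\to\infty$. So $z\neq0$ almost surely. ■

**Proof of Theorem 2:** By Lemma 9, there is an absolute $b>0$ such that every limit law has $\mathbf Ee^{b|z|}\le2$. Thus the limit laws are tight, and weak convergence among them implies convergence of moments. By a diagonal argument they form a weakly compact set. So there is $\Delta>0$ with $\Pr[|z|\le\Delta]\le\epsilon^2/4$ under all of them, since otherwise some limit law would have an atom at zero.

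Let $r_0(z)=\max(|z|,\Delta)^{-1/2}$. Bernstein's theorem on weighted approximation (see [27]) says that, for any $c,\iota>0$, a bounded continuous function is within $\iota e^{c|z|}$ of some polynomial on all of $\mathbb R$. After symmetrizing, we get an even polynomial $r$ with $|r-r_0|\le\iota e^{b|z|/(8s+1)}$. Put $q=zr^2$. The function $(1-z^2r_0^4)^{2s}$ is at most 1 and vanishes outside $[-\Delta,\Delta]$. So for $\iota\le1$,
$$(1-q^2)^{2s}\le\mathbf 1[|z|\le\Delta]+O_{\Delta,s}(\iota)\,e^{b|z|}.$$
For small $\iota$, this has expectation at most $\epsilon^2/2$ under every limit law. Define
$$\Psi=\frac\epsilon2+\frac{(1-q^2)^{2s}}{2\epsilon}.$$
Since $zq(z)\ge0$ and $q(0)=0$, we have $|\mathrm{sgn}-q|^s=\big|1-|q|\big|^s\le|1-q^2|^s\le\Psi$. Also $\mathbf E\Psi\le3\epsilon/4$ under every limit law.

Suppose that for every large power of two $D$ there is a $\nu$ for which $\epsilon\|w\|^D-\Psi_\nu$ is not a sum of squares. Then some linear functional $L$ on forms of degree $D$ is nonnegative on squares and negative on this form. By Fact 1(c) we have $L(\|w\|^D)>0$, and we scale it to be 1.

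For a form $P$ of degree $j\le D$, set $\tilde{\mathbf E}P=L(P\|w\|^{D-j})$ if $j$ is even, and $\tilde{\mathbf E}P=0$ if $j$ is odd. For a polynomial $P$ of degree at most $D/2$,
$$\tilde{\mathbf E}P^2=L(P_0^2)+L(\|w\|^2P_1^2)\ge0,$$
where $P_0$ and $P_1$ are the even and odd parts of $P$, homogenized by powers of $\|w\|^2$ to degrees $D/2$ and $D/2-1$. So $\tilde{\mathbf E}$ is a $\nu$-normalized pseudo-expectation with $\tilde{\mathbf E}\,\mathbf E_\nu\Psi(w\cdot x)>\epsilon$. By Lemma 11, some limit law then has $\mathbf E\Psi\ge\epsilon$, a contradiction. ■

### 4.3 Proof of Theorem 1.

Fix $(q,\Psi,D)$ from Lemma 10 for Part 1, and from Theorem 2 with $s=1$ for Part 2.

**Lemma 12** *There is a constant $\kappa$ such that, for any component $\nu$, the empirical distribution $\hat\nu$ of at least $O((n+1)^{O(D)}/\delta')$ independent draws is regular with probability $1-\delta'$.*

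**Proof:** Put $\nu$ in isotropic position within its affine hull. Take an orthonormal basis in $L^2(\nu)$ for the polynomials of degree at most $2D$. By Fact 3 and Chebyshev's inequality, $O((n+1)^{4D}/(\iota^2\delta'))$ draws bring its empirical Gram matrix within $\iota\le1/2$ of the identity in operator norm, with probability $1-\delta'$.

On this event, any sum of squares $Q$ of degree at most $2D$ has
$$\mathbf E_{\hat\nu}Q\ge\tfrac12\mathbf E_\nu Q,\qquad\mathbf E_{\hat\nu}Q^2\le2\,\mathbf E_\nu Q^2=O\big((\mathbf E_\nu Q)^2\big).$$
The Paley–Zygmund inequality gives (R1).

For $1\le j\le D$, Lemma 9 and the choice of $\Psi$ give
$$2(C_1j)^{2j}\nu_2^j-\nu_{2j}\succeq\|w\|^{2j},\qquad2\epsilon\nu_2^{D/2}-\Psi_\nu\succeq\epsilon\|w\|^D .$$
Replacing $\nu$ by $\hat\nu$ changes each moment of degree at most $2D$ by $O(\iota)$. It therefore changes the left sides by forms whose coefficients have $\ell_1$ norm $O((n+1)^{2D}\iota)$. Take $\iota$ to be a small constant times $(n+1)^{-2D}$. By Fact 1(c), the left sides remain sums of squares. This gives (R3). It also gives (R2), because $\hat\nu_2^j\preceq\hat\nu_j^2$ for even $j$ by Fact 1(b). ■

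Run `Cover` with $\alpha=\epsilon/k$ and $\eta=\epsilon$. Condition on which component generated each point. The components with fewer than $\alpha m$ points account for at most $\epsilon m$ points in all. Take $m=(n+1)^{O(D)}(2k)^{O_\epsilon(1)}$ large enough for Lemma 8, and for Lemma 12 with $\alpha m$ draws and $\delta'=\epsilon/(2k)$.

Except with probability $\epsilon/2$, each remaining component supplies an $\alpha$-group. Theorem 4 then gives $\pi\le\epsilon$, and Lemma 8 gives error at most $\mathsf{opt}+12\epsilon$. Rescaling $\epsilon$ proves Theorem 1. ■

## 5 Functions of halfspaces, contamination, and testing

**Proof of Theorem 3:** For Part 1, take $(q,\Psi,D)$ from Theorem 2 with the given $s$. Under a good distribution, each halfspace is within $\epsilon_1=(4\epsilon)^{1/s}$ in $L^s$ of a polynomial of degree $D$. A Boolean function of $s$ bits is a multilinear polynomial with at most $2^s$ terms and coefficients in $[-1,1]$. Substitute the approximating polynomials into it. By Hölder's inequality, the result has $L^1$ error at most $2^s((1+\epsilon_1)^s-1)$, which tends to zero with $\epsilon$. Use this bound in place of $4\epsilon$ in (2), with monomials of degree $sD$.

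For Part 2, run `Cover` with parameter $\eta+2\epsilon$. By Hoeffding's inequality, the arbitrary component supplies at most $(\eta+\epsilon)m$ points, except with probability $\epsilon$. So $\pi\le2\epsilon$, and Lemma 8 applies.

For Part 3, estimate $\pi$ to within $\epsilon$ by running `Cover` on $O(\log(1/\delta)/\epsilon^2)$ fresh samples. Accept if the estimate is at most $2\epsilon$. With high probability, the test accepts if $\pi\le\epsilon$, which holds for mixtures, and rejects if $\pi>3\epsilon$. If $\pi\le3\epsilon$, Lemma 8 gives error at most $\mathsf{opt}+14\epsilon$ with no assumption on $\mathcal D$.

In each part, rescale $\epsilon$ and $\delta$. ■

## 6 Directions for Future Work

Theorem 2 is proved by compactness, and an explicit degree bound would be useful. Can the running time in Theorem 1 be reduced to $(nk)^{\mathrm{poly}(1/\epsilon)}$, or the exponent of $k$ be made independent of $\epsilon$? It would also be interesting to handle mixtures of polynomially many product distributions on the cube. Linear forms need not be anti-concentrated there, so a different notion of good distribution seems necessary.

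## A Solving the convex programs in polynomial time

The examples are real vectors with no bound on their scale. We count arithmetic operations, comparisons, square roots, exponentials, and uniform or Gaussian draws at unit cost. The constants, which depend only on $\epsilon$ (and $s$), are built into the algorithm.

In `Find`, restrict to the span of the support of $p$ and change coordinates so that $p_2=\|w\|^2$. The normalized pseudo-expectations then form a compact convex set of dimension $(n+1)^{O(D)}$. The uniform distribution on the sphere is a relative interior point. Its moments are rational with polynomial bit length, so its distance from the relative boundary is at least $2^{-\mathrm{poly}((n+1)^D)}$.

Every point in the support has $\|x\|^2\le1/p(x)\le m(2/W_0)^m$, by line 1. So the coefficients of each objective are at most $2^{\mathrm{poly}(m,\log(1/\alpha))}$ in absolute value. The ellipsoid method therefore finds a feasible point within $\epsilon$ of the optimum in polynomial time, which is all that lines 2 and 3 require. The integer $i$ in a moment step can be capped at a polynomial value, beyond which the run fails in any case.

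In Lemma 8, choose an orthonormal basis for the restriction of $\mathcal F$ to the labeled half. An optimal coefficient vector has norm at most $m$, so the ellipsoid method also solves the regression problem to within $\epsilon$ in polynomial time.
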